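# For Which Numbers of Targets Is the Generalized Heron Problem Solvable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Heron problem asks for a point of a closed subset of a Banach space that minimizes the sum of the distances to $n$ closed targets. Mordukhovich, Nam and Salinas proved that a solution exists if the space is reflexive, all the sets are convex, and one of them is bounded. We study what can happen without reflexivity or without convexity. The set of those $n$ for which the problem is solvable for all compact targets is closed under taking divisors, and we prove that there is no other restriction. Every such set occurs for a hyperplane constraint in a renorming of $\ell_1$, and for a discrete constraint in a uniformly convex renorming of $\ell_2$. If it contains 2, it also occurs for the unconstrained problem in a renorming of $\ell_1$. Thus there is a Banach space in which every $n$-tuple, $n\ge2$, has a Fermat–Torricelli point exactly when $n$ is prime. All these norms can be taken arbitrarily close to the usual ones, for which solvability with one target implies solvability with any number of compact targets. We also classify the possible families of solvable weights.

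## 1. Introduction and Problem Formulation

This paper concerns the limits of the existence theory for the generalized Heron problem of [10]. Let $\Omega$ be a nonempty closed subset of a real Banach space $X$. A *weight vector* is a finite list $v=(v_1,\dots,v_n)$ of positive numbers with sum 1. Given nonempty closed targets $\Omega_i\subset X$, consider the problem

$$\text{minimize }\ D(x):=\sum_{i=1}^n v_i\,d(x;\Omega_i)\ \text{ subject to }\ x\in\Omega.\tag{1.1}$$

The unweighted problem corresponds to $\mathrm{eq}_n:=(1/n,\dots,1/n)$, and the Fermat–Torricelli problem to $\Omega=X$. For symmetric dynamics $F$, the minimal time function of [10] is the distance in the norm with unit ball $F$. Our renormings may therefore be read as changes of the dynamics.

By [10, Proposition 3.1(iii)], the unweighted problem has a solution when $X$ is reflexive, all the sets are convex, and one of them is bounded. It is natural to try to replace reflexivity or convexity by a weaker hypothesis, such as the existence of nearest points or solvability for some other numbers of targets. To measure how far this can go, call $v$ *solvable* if (1.1) has a solution for all nonempty compact targets, and put

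$$\mathcal W(X,\Omega):=\{v\mid v\text{ is solvable}\},\qquad \mathcal N(X,\Omega):=\{n\in\mathbb N\mid \mathrm{eq}_n\text{ is solvable}\}.$$

Finite sets without Fermat–Torricelli points were found in [5, 12]. Veselý [13] showed that every nonreflexive space can be renormed so that some triple has no such point; see also Kadets [6]. Borodin [1] gave examples for each $n\ge3$. Positive results appear in [14], and in [7] for the multi-source problem. The constrained problem with point targets is studied in approximation theory [2, 9]. To our knowledge, none of these works provides a space where Fermat–Torricelli points always exist for one $n\ge3$ but not for another. The main difficulty is to keep *every* instance solvable for the good values of $n$.

We prove that the possible sets $\mathcal N(X,\Omega)$ are exactly the *divisor-closed* ones, meaning those that contain all divisors of their elements. The possible sets $\mathcal N(X,X)$ are exactly the divisor-closed sets containing 2. In particular, solvability for $n$ targets passes in general neither to $n+1$ nor to $n-1$ targets. We describe the possible families $\mathcal W$ as well.

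Section 2 collects the tools. Section 3 shows that nearest points suffice for solvability in Hilbert spaces and in $\ell_1$, but in no other $\ell_p$ with $1<p<\infty$. Section 4 proves the classification using hyperplane constraints or no constraint. Section 5 realizes all divisor-closed sets in nearly Hilbert spaces with nonconvex constraints.

We write $e_j$ for coordinate vectors, $t^\pm:=\max\{\pm t,0\}$, $\delta_a$ for the Dirac measure, and $\mu(h):=\int h\,d\mu$. A set is *proximinal* if every point of the space has a nearest point in it. A norm $\|\cdot\|$ is *$\varepsilon$-close* to $\|\cdot\|_0$ if $(1-\varepsilon)\|z\|_0\le\|z\|\le(1+\varepsilon)\|z\|_0$ for all $z$.

## 2. Tools of Convex Analysis

We say that $v$ *refines* $w=(w_1,\dots,w_m)$ if the entries of $v$ can be split into $m$ groups with sums $w_1,\dots,w_m$. Thus $\mathrm{eq}_n$ refines $\mathrm{eq}_m$ if and only if $m$ divides $n$.

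**Proposition 2.1 (elementary restrictions).** *The following assertions hold.*

**(i)** *If (1.1) has a solution for all singleton targets, then $v$ is solvable.*

**(ii)** *If $v$ is solvable and refines $w$, then $w$ is solvable.*

**(iii)** *If $\Omega=X$ and $\max_i v_i\ge1/2$, then $v$ is solvable.*

**Proof.** For (i), take compact targets and a minimizing sequence $x_k$. Along a subsequence, nearest points to $x_k$ in $\Omega_i$ converge to some $a_i\in\Omega_i$. The function $\sum v_i\|x-a_i\|$ majorizes $D$ and tends to $\inf_\Omega D$ along this subsequence. Any of its minimizers on $\Omega$ therefore solves (1.1).

Assertion (ii) follows by repeating targets. For (iii), if $v_1\ge1/2$, then for every $x$

$$\sum_i v_i\|a_1-a_i\|\le\sum_{i>1}v_i\big(\|x-a_1\|+\|x-a_i\|\big)\le\sum_i v_i\|x-a_i\|.\qquad\triangle$$

From now on the targets are points $a_i$, not necessarily distinct. The next lemma singles out one measure, up to a factor, by countably many inequalities.

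**Lemma 2.2 (test functions).** *Let $\nu_0\neq0$ be a finitely supported positive measure on $\mathbb R^d$. There is a sequence $h_j\in C_c^\infty(\mathbb R^d)$, with every term repeated infinitely often, such that:*

**(i)** *$\nu_0(h_j)>0$ for all $j$;*

**(ii)** *if a finitely supported positive measure $\nu$ is not a multiple of $\nu_0$, then $\nu(h_j)<0$ for some $j$.*

**Proof.** Take a countable subset of $\{h\in C_c^\infty\mid\nu_0(h)>0\}$ that is dense in the uniform norm, and list each member infinitely often. In (ii), the functionals $\nu$ and $\nu_0$ are linearly independent. Hence some $h$ satisfies $\nu_0(h)=1$ and $\nu(h)=-1$, and it suffices to approximate this $h$. $\triangle$

We also need a form of the classical splitting of the $\ell_1$ norm.

**Lemma 2.3 (splitting of escaping mass).** *Let $c,r^k\in\ell_1$, with $r^k\to0$ coordinatewise. Then*

$$\sum_j\big[\varphi_j(c_j+r^k_j)-\varphi_j(c_j)-\varphi_j(r_j^k)\big]\to0$$

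*uniformly over all sequences of 2-Lipschitz functions $\varphi_j$ with $\varphi_j(0)=0$.*

**Proof.** The $j$th term is at most $4\min\{|c_j|,|r_j^k|\}$ in absolute value. Apply dominated convergence. $\triangle$

Finally, we use Fan's minimax theorem [4] in the following form.

**Theorem 2.4 (minimax).** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex, and let $Y$ be a nonempty convex set. If $\Lambda\colon C\times Y\to\mathbb R$ is continuous and concave in the first variable and convex in the second, then $\inf_Y\max_C\Lambda=\max_C\inf_Y\Lambda$.*

## 3. Existence of Optimal Solutions for Classical Norms

For two classical norms the existence question reduces to a single target. The Hilbert case uses Weiszfeld's quadratic majorant [15], which Chi and Lange [3] applied to the numerical solution of the Heron problem.

**Theorem 3.1 (nearest points suffice).** *Let $X$ be a Hilbert space or $\ell_1$ with its usual norm. If $\Omega$ is proximinal, then every weight vector is solvable. Otherwise none is.*

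**Proof.** The last assertion follows from Proposition 2.1(ii) with $w=(1)$. Let $\Omega$ be proximinal, and let $x_k$ be a minimizing sequence. It is bounded.

In a Hilbert space, pass to a subsequence with $\|x_k-a_i\|\to d_i$. If some $d_i=0$, then $a_i\in\Omega$ is a solution. Otherwise

$$Q(x):=\sum_i v_i\,\frac{\|x-a_i\|^2+d_i^2}{2d_i}\ge D(x),\qquad Q(x_k)\to\inf_\Omega D.$$

We can write $Q(x)=\alpha\|x-c\|^2+\beta$ with $\alpha>0$ and $c\in X$. A nearest point to $c$ in $\Omega$ minimizes $Q$ on $\Omega$, and hence solves (1.1).

In $\ell_1$, pass to a subsequence such that $x_k\to c\in\ell_1$ coordinatewise and $\|x_k-c\|\to\sigma$. Lemma 2.3 gives $\inf_\Omega D=D(c)+\sigma$. A nearest point $\bar x$ to $c$ in $\Omega$ satisfies $\|\bar x-c\|\le\sigma$, so $D(\bar x)\le D(c)+\sigma$. $\triangle$

**Proposition 3.2 (failure for the other exponents).** *If $1<p<\infty$ and $p\ne2$, then $\ell_p$ contains a proximinal set $\Omega$ with $2\notin\mathcal N(\ell_p,\Omega)$.*

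**Proof.** Index the coordinates from 0. Take the targets $\xi_1e_0$ and $\xi_2e_0$, where $(\xi_1,\xi_2)=(-1,1)$ for $p>2$ and $(\xi_1,\xi_2)=(0,1)$ for $p<2$. At the point $te_0+(1+s)^{1/p}e_l$, $l\ge1$, the sum of the distances is

$$G(t,s):=\sum_{i=1}^2\big(|t-\xi_i|^p+1+s\big)^{1/p}.$$

At the origin $G_s>0$. Put $\beta:=-G_t/G_s$ there, so that $\beta=0$ for $p>2$ and $\beta>0$ for $p<2$. Let $r:=\min\{p,2\}$ and $s(t):=\beta t-\kappa|t|^r$. Taylor expansion gives

$$G(t,s(t))=G(0,0)+(b-\kappa G_s)|t|^r+o(|t|^r),$$

with $b=G_{tt}(0,0)/2>0$ for $p>2$ and $b=1/p$ for $p<2$. Fix $0<\kappa<b/G_s$. Choose disjoint finite sets $I_j\subset\mathbb N$ with $|I_j|\ge j^{3p}$, and set

$$\Omega:=\big\{te_0+(1+s(t))^{1/p}e_l\ \big|\ j\ge j_0,\ t=\pm1/j,\ l\in I_j\big\}.$$

For large $j_0$ this set is closed, and the infimum $G(0,0)$ is not attained on it.

Now fix $a\in\ell_p$. For $x\in\Omega$ we have $\|x-a\|^p\to1+\|a\|^p$ as $l\to\infty$. A nearest point therefore exists as soon as one value lies below this limit. Choose $l\in I_j$ with $|a_l|\le\|a\|j^{-3}$. Then

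$$\|x-a\|^p-1-\|a\|^p=\chi(t)-\kappa|t|^r+O(|t|^3),\qquad \chi(t):=|t-a_0|^p-|a_0|^p+\beta t.$$

If $\chi'(0)\ne0$, this is negative for large $j$ and one sign of $t$. If $\chi'(0)=0$, then $a_0=0$ when $p>2$, and $a_0\ne0$ when $p<2$. In both cases $\chi(t)=o(|t|^r)$, and the expression is again negative for large $j$. $\triangle$

## 4. Convex Constraints in Nonreflexive Spaces

Fix $\eta\in(0,1/10)$. Choose $p\in(1,2)$ such that the $p$-norm on $\mathbb R^3$ satisfies $|x|_p\ge(1-\eta)|x|_1$. Let $q$ be the conjugate exponent, and let $K$ be the closed unit ball of $|\cdot|_q$.

We first build a space that obstructs one weight vector $w$ and its refinements. A dual solution of (1.1) will define a measure on $K$ with masses $v_i$. This measure assigns a price to each coordinate of $\ell_1$ and a limiting price to mass that escapes to infinity. Lemma 2.2 lets us arrange that escape can be optimal for only one measure, up to reflection.

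**Proposition 4.1 (building block).** *Let $w$ be a weight vector with $m\ge2$ entries. Let $u_1,\dots,u_m\in\mathbb R^3$, not necessarily distinct, satisfy $|u_i|_q=1$ and $u_i\ne-u_l$ for all $i,l$. Then there are a norm on $Z_w:=\mathbb R^3\times\ell_1$, which is $3\eta$-close to $|x|_1+\|y\|_1$, and a number $\lambda>0$ with the following properties, where*

$$f_w(x,y):=\lambda\Big\langle\sum_i w_iu_i,\,x\Big\rangle.$$

**(i)** *$|f_w(z)|\le\|z\|$ for all $z$.*

**(ii)** *There are distinct $a_1,\dots,a_m\in Z_w$ and $V\in\mathbb R$ such that*

$$\sum_i w_i\|z-a_i\|>V+f_w(z)\ \text{ for all }z,\qquad \sum_i w_i\|(0,e_j)-a_i\|\to V\ \text{ as }j\to\infty.$$

**(iii)** *If $v$ does not refine $w$, then for any $a_1,\dots,a_n\in Z_w$ and any fixed $x\in\mathbb R^3$ the function $y\mapsto\sum v_i\|(x,y)-a_i\|$ attains its minimum on $\ell_1$.*

**Proof.** *Step 1: concave functions on $K$.* Take $b_i$ with $|b_i|_p=\langle u_i,b_i\rangle=1$. Smoothness of $|\cdot|_p$ gives $b_i\ne-b_l$. By strict convexity there is $\theta\in(0,\eta)$ with $|b_i-b_l|_p<2(1-\theta)$ for all $i,l$. Define the concave function

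$$B(g):=\min\Big\{1,\ \theta^{-1}\min_i\big(1-\langle g,b_i\rangle\big)\Big\}.$$

Then $0\le B\le1$ on $K$, $B(u_i)=0$, and $B=1$ on $(1-\theta)K$. Moreover,

$$\max\{B(g),B(-g)\}=1\quad\text{for }g\in K,\tag{4.1}$$

since otherwise $\langle g,b_i-b_l\rangle>2(1-\theta)$ for some $i,l$.

Put $\gamma_i:=\lambda u_i+t\,(i-\sum_l lw_l)(1,0,0)$. Choosing first $\lambda<1$ close to 1 and then $t>0$ small, we make the $\gamma_i$ distinct interior points of $K$ with $B(\gamma_i)\le\eta$. Note that $\sum w_i\gamma_i=\lambda\sum w_iu_i$.

Let $\mu_0:=\sum w_i\delta_{\gamma_i}$ and

$$A(g):=B(g)-\frac\eta3|g|_2^2+c,$$

where $c$ is chosen so that $\mu_0(A)=0$. Since $|g|_2^2\le3$ on $K$, we have $|c|\le\eta$.

Take the functions $h_j$ of Lemma 2.2 for $\mu_0$. As $A$ is strongly concave, there are $\varepsilon_j>0$ such that $A_j:=A+\varepsilon_jh_j$ is concave and $|A_j-A|\le\eta/j$. By (4.1), for $g\in K$,

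$$|A_j(g)-B(g)|\le3\eta,\qquad A_j(g)+A_j(-g)\ge1-6\eta>0.\tag{4.2}$$

*Step 2: the norm.* For $z=(x,y)$ define

$$L(g;z):=\langle g,x\rangle+\sum_j\big[A_j(g)y_j^++A_j(-g)y_j^-\big],\qquad \|z\|:=\max_{g\in K}L(g;z).$$

The function $L$ is continuous and concave in $g$. It is sublinear in $z$ by the second inequality in (4.2), and $L(-g;-z)=L(g;z)$.

The first inequality in (4.2) gives $\|z\|\le|x|_p+(1+3\eta)\|y\|_1$. Maximizing only over $(1-\theta)K$ gives $\|z\|\ge(1-\theta)|x|_p+(1-3\eta)\|y\|_1$. So $\|\cdot\|$ is a norm with the required closeness, and $\|(x,0)\|=|x|_p$.

*Step 3: assertions (i) and (ii).* We have

$$\sum_i w_iL(\gamma_i;z)=f_w(z)+\sum_j\big(c_jy_j^++c_j'y_j^-\big),\tag{4.3}$$

where $c_j=\varepsilon_j\mu_0(h_j)>0$ and $c_j'=\sum_i w_iA_j(-\gamma_i)\ge1-3\eta$ by (4.1) and (4.2). Hence $f_w(z)\le\|z\|$, and (i) follows by symmetry.

Let $\xi_i$ be a supergradient of $A$ at $\gamma_i$, so that $\gamma_i$ maximizes $A-\langle\cdot,\xi_i\rangle$. The $\xi_i$ are distinct because $A$ is strictly concave. Put $a_i:=(\xi_i,0)$ and $V:=-\sum w_i\langle\gamma_i,\xi_i\rangle$. Then

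$$\|(0,e_j)-a_i\|=\max_{g\in K}\big[A_j(g)-\langle g,\xi_i\rangle\big]\to A(\gamma_i)-\langle\gamma_i,\xi_i\rangle.$$

Since $\mu_0(A)=0$, this gives the limit in (ii). By (4.3),

$$\sum_i w_i\|z-a_i\|\ge\sum_i w_iL(\gamma_i;z-a_i)\ge V+f_w(z).$$

Equality throughout would force $y=0$ and $|x-\xi_i|_p=\langle\gamma_i,x-\xi_i\rangle$ for every $i$. As $|\gamma_i|_q<1$, this means $x=\xi_i$ for every $i$, which is impossible for $m\ge2$.

*Step 4: assertion (iii).* Denote the function in (iii) by $J(y)$ and its infimum by $J_*$. For $\mathbf g=(g_1,\dots,g_n)\in K^n$, $y\in\ell_1$ and $\sigma,\tau\ge0$, put

$$\Lambda(\mathbf g;y,\sigma,\tau):=\sum_i v_i\big[L(g_i;(x,y)-a_i)+\sigma A(g_i)+\tau A(-g_i)\big].$$

Suppose that $r^k\to0$ coordinatewise, $\|(r^k)^+\|_1\to\sigma$ and $\|(r^k)^-\|_1\to\tau$. Then $\sum_j|r_j^k|/j\to0$. Lemma 2.3 and the bound $|A_j-A|\le\eta/j$ therefore yield

$$J(y+r^k)\to\max_{\mathbf g}\Lambda(\mathbf g;y,\sigma,\tau).\tag{4.4}$$

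Every pair $(\sigma,\tau)$ arises in this way, from $r^k=\sigma e_{2k}-\tau e_{2k+1}$. Thus the right side of (4.4) is always at least $J_*$.

Let $y^k$ be a minimizing sequence for $J$. It is bounded, so we may assume that $y^k\to\bar y\in\ell_1$ coordinatewise and that the norms of $(y^k-\bar y)^+$ and $(y^k-\bar y)^-$ tend to $\bar\sigma$ and $\bar\tau$. By (4.4),

$$\max_{\mathbf g}\Lambda(\mathbf g;\bar y,\bar\sigma,\bar\tau)=J_*.$$

Theorem 2.4 provides $\bar{\mathbf g}\in K^n$ with $\Lambda(\bar{\mathbf g};\cdot)\ge J_*$ everywhere. Hence $(\bar y,\bar\sigma,\bar\tau)$ minimizes $\Lambda(\bar{\mathbf g};\cdot)$.

Set $\mu:=\sum v_i\delta_{\bar g_i}$. For large $t$, the function $t\mapsto\Lambda(\bar{\mathbf g};te_j,0,0)$ is affine with slope $\mu(A_j)$. It is bounded below, so $\mu(A_j)\ge0$ for every $j$.

If $\bar\sigma>0$, minimality in $\sigma$ gives $\mu(A)=0$. Then $\mu(h_j)\ge0$ for all $j$. Both $\mu$ and $\mu_0$ are probability measures, so Lemma 2.2 gives $\mu=\mu_0$. Grouping the indices $i$ by the value of $\bar g_i$ shows that $v$ refines $w$, a contradiction.

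The same argument with $t\to-\infty$ and the measure $\sum v_i\delta_{-\bar g_i}$ excludes $\bar\tau>0$. Thus $y^k\to\bar y$ in norm, and $\bar y$ is a minimizer. $\triangle$

For the unconstrained problem we need $f_w=0$. This can be achieved whenever Proposition 2.1(iii) does not apply.

**Lemma 4.2 (balanced directions).** *If $\max_i w_i<1/2$, the vectors in Proposition 4.1 can be chosen with $\sum w_iu_i=0$.*

**Proof.** Merging the two smallest entries keeps all entries below $1/2$ if there are at least five entries, or four that are not all equal. Entries that are merged will receive the same vector. It thus suffices to treat $w=\mathrm{eq}_4$ and the case $m=3$.

For $\mathrm{eq}_4$, take the four vectors $3^{-1/q}(\pm1,\pm1,\pm1)$ with an even number of minus signs.

For $m=3$ we have $|w_1-w_2|<w_3<w_1+w_2$. Fix a unit vector $u_1$. By connectedness of the sphere, some unit vector $u_2$ satisfies $|w_1u_1+w_2u_2|_q=w_3$. Put $u_3:=-(w_1u_1+w_2u_2)/w_3$. If two of these vectors were opposite, one weight would be the sum of the other two, which is excluded. $\triangle$

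We can now prove the main result.

**Theorem 4.3 (prescribing the unsolvable weights).** *Let $\mathcal B$ be a nonempty family of weight vectors, each with at least two entries, and let $\varepsilon>0$.*

**(i)** *There are a space $X$, equal to some $\ell_1(\Gamma)$ with a norm $\varepsilon$-close to the usual one, and a closed hyperplane $\Omega\subset X$ such that*

$$\mathcal W(X,\Omega)=\{v\mid v\text{ refines no member of }\mathcal B\}.$$

**(ii)** *If all entries of all members of $\mathcal B$ are less than $1/2$, the same holds with $\Omega=X$ in place of a hyperplane.*

*In both cases each $w\in\mathcal B$ has an unsolvable instance with distinct point targets, and one can take $\Gamma=\mathbb N$ if $\mathcal B$ is at most countable.*

**Proof.** Let $3\eta\le\varepsilon$. For each $w\in\mathcal B$ apply Proposition 4.1, with equal vectors $u_i$ in case (i) and with those of Lemma 4.2 in case (ii). Let $Z$ be the $\ell_1$-sum of the spaces $Z_w$, and put $f(z):=\sum_w f_w(z_w)$.

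In case (i) take $X:=\mathbb R\oplus_1Z$ and $\Omega:=\{(f(z),z)\mid z\in Z\}$. In case (ii) we have $f=0$ and take $X=\Omega:=Z$. Problem (1.1) then amounts to minimizing over $Z$ the function

$$G(z)=\sum_w D_w(z_w)+\psi(f(z)),\qquad D_w(z_w):=\sum_i v_i\|z_w-a_{i,w}\|.$$

Here $\psi(t)=\sum v_i|t-t_i|$ for targets $(t_i,a_i)$ in case (i), and $\psi=0$ in case (ii). In either case $\psi$ is 1-Lipschitz.

Let $w\in\mathcal B$. Take $v=w$ and the targets from Proposition 4.1(ii), placed in the block $Z_w$, with $t_i=0$. Assertions (i) and (ii) of that proposition give

$$G(z)>V+f(z)+|f(z)|\ge V\quad\text{for all }z.$$

On the other hand, $G\to V$ along the vectors $(0,e_j)\in Z_w$. So $w$ is not solvable, and by Proposition 2.1(ii) neither is any refinement of it.

Now let $v$ refine no member of $\mathcal B$, and take arbitrary point targets. Let $z^k=(x^k_w,y^k_w)_w$ be a minimizing sequence. It is bounded. The targets and the $z^k$ occupy at most countably many blocks, which we label $w=1,2,\dots$. By a diagonal argument we may assume that $x_w^k\to\bar x_w$ for each $w$.

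Using Proposition 4.1(iii), choose a minimizer $\bar y_w$ of $D_w(\bar x_w,\cdot)$, and put $\bar z_w:=(\bar x_w,\bar y_w)$. Since $D_w(\bar z_w)\le D_w(z_w^k)+|x_w^k-\bar x_w|_p$, we get

$$D_w(\bar z_w)\le\liminf_k D_w(z_w^k),\qquad f_w(z^k_w)\to f_w(\bar z_w).\tag{4.5}$$

The numbers $\alpha_w:=D_w(0)$ are summable, and $\|z_w\|\le D_w(z_w)+\alpha_w$ for all $z_w$. Hence $\bar z\in Z$ by (4.5) and Fatou's lemma.

Let $P_M$ be the projection onto the first $M$ blocks. The same inequality, together with $|f_w(z_w)|\le\|z_w\|$, gives

$$G(P_Mz^k)-G(z^k)\le\sum_{w>M}\big[\alpha_w-D_w(z^k_w)+\|z^k_w\|\big]\le2\sum_{w>M}\alpha_w.$$

By (4.5), it follows that $G(P_M\bar z)\le\inf G+2\sum_{w>M}\alpha_w$. Letting $M\to\infty$ shows that $\bar z$ is a minimizer. $\triangle$

**Corollary 4.4 (classification).** *The following assertions hold.*

**(i)** *A family $\mathcal W$ of weight vectors equals $\mathcal W(X,\Omega)$ for some pair $(X,\Omega)$ if and only if it contains every vector that one of its members refines. It equals $\mathcal W(X,X)$ for some $X$ if and only if, in addition, it contains every $v$ with $\max_i v_i\ge1/2$.*

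**(ii)** *A set $N\subset\mathbb N$ equals $\mathcal N(X,\Omega)$ for some pair if and only if it is divisor-closed. It equals $\mathcal N(X,X)$ for some $X$ if and only if, in addition, $2\in N$.*

*In the constrained statements $\Omega$ can be a hyperplane. In (ii), $X$ can be $\ell_1$ with a norm arbitrarily close to the usual one.*

**Proof.** Necessity is Proposition 2.1. For sufficiency apply Theorem 4.3, taking for $\mathcal B$ the complement of $\mathcal W$ in (i) and $\{\mathrm{eq}_n\mid n\notin N\}$ in (ii).

Two extreme cases remain, and Theorem 3.1 settles both in $\ell_1$ itself. If $\mathcal B$ is empty, use the whole space or a coordinate hyperplane. If $\mathcal W$ or $N$ is empty, use the kernel of $x\mapsto\sum(1-1/j)x_j$. This functional does not attain its norm, so its kernel is not proximinal. $\triangle$

**Example 4.5 (arithmetic patterns).** Each of the following holds for a suitable norm on $\ell_1$, arbitrarily close to the usual one.

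**(a)** For $n\ge2$, every $n$-tuple has a Fermat–Torricelli point if and only if $n$ is prime.

**(b)** Every $n$-tuple has such a point if and only if $n$ is a power of 2. In particular, every quadruple has one and some triple does not.

**(c)** On a certain hyperplane, the Heron problem with $n$ compact targets is always solvable if and only if $n$ is odd.

**(d)** Every Fermat–Torricelli problem with compact targets and rational weights has a solution, but some three-point problem with weights proportional to $1,1,\sqrt2$ has none.

## 5. Nonconvex Constraints in Reflexive Spaces

We now keep reflexivity and drop convexity. In this setting we can control the individual unsolvable instances, and not only their weights. Identify an instance with point targets with the measure $\sum v_i\delta_{a_i}$.

**Theorem 5.1 (one unsolvable instance for each prescribed weight vector).** *Let $w^1,w^2,\dots$ be a nonempty finite or infinite sequence of weight vectors, and let $\varepsilon\in(0,1/10)$. There exist a uniformly convex and uniformly smooth norm on $\ell_2$ that is $\varepsilon$-close to the usual one, a closed discrete set $\Omega$, and distinct points $a_i^s$ with the following property. An instance of (1.1) with point targets has no solution if and only if its measure is one of the measures $\mu^s:=\sum_i w_i^s\delta_{a_i^s}$.*

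**Proof.** *Step 1: perturbations of the squared norm.* Let $H=\ell_2$ have the basis $e_0,e_1,\dots$ and the usual norm $|\cdot|$. We define the new norm on the larger Hilbert space $\widetilde H:=H\oplus\mathbb Re_\infty$ and then restrict it to $H$.

For $h\in C_c^\infty(\mathbb R^2)$ and $l\in\mathbb N$, put

$$\psi_{h,l}(z):=z_l^2\,h\big(z_0/z_l,\ |z|^2/z_l^2\big),$$

with the value 0 when $z_l=0$. For some $R\ge1$ depending only on $h$, this function vanishes wherever $z_l^2<|z|^2/R$. It is therefore smooth away from 0. It is also even and homogeneous of degree 2, and its second derivative is bounded independently of $l$.

At any $z\ne0$, at most $R$ indices satisfy $z_l^2\ge|z|^2/R$. Hence there is $C_h\ge1$ such that, for *every* finite $I\subset\mathbb N$, the sum $\sum_{l\in I}\psi_{h,l}$ is at most $C_h|z|^2$ in absolute value and has a $C_h$-Lipschitz gradient. We enlarge $C_h$ so that it also bounds $|h|$ and $|\nabla h|$.

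*Step 2: the norm and the constraint.* For each $s$ choose distinct $\xi_i^s\in[0,1]$, and put

$$a_i^s:=(10s-\xi_i^s)e_0,\qquad \rho_i^s:=\sqrt{1+(\xi_i^s)^2},\qquad \pi_i^s:=\big(\xi_i^s,(\rho_i^s)^2\big),\qquad \nu^s:=\sum_i\frac{w_i^s}{\rho_i^s}\,\delta_{\pi_i^s}.$$

Let $(h_{sj})_j$ be given by Lemma 2.2 for $\nu^s$. Choose $\varepsilon_{sj}>0$ so small that $\varepsilon_{sj}C_{h_{sj}}\le\varepsilon2^{-s-j}$ and

$$\sum_i w_i^s\sqrt{(\rho_i^s)^2+\varepsilon_{sj}h_{sj}(\pi_i^s)}>V_s:=\sum_i w_i^s\rho_i^s.\tag{5.1}$$

This is possible because the derivative of the left side at $\varepsilon_{sj}=0$ is $\nu^s(h_{sj})/2>0$.

Next choose pairwise disjoint finite sets $I_{sj}\subset\mathbb N$ with $|I_{sj}|\ge\varepsilon_{sj}^{-4}$, and define

$$\|z\|^2:=|z|^2+\sum_{s,j}\varepsilon_{sj}\sum_{l\in I_{sj}}\psi_{h_{sj},l}(z).$$

The perturbation is at most $\varepsilon|z|^2$ in absolute value and has an $\varepsilon$-Lipschitz gradient. Thus $\|\cdot\|^2$ is even, homogeneous of degree 2 and strongly convex, and its gradient is Lipschitz. Its square root is a norm with the stated properties.

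Let $\Omega$ be the union of the layers

$$\Omega^s:=\Big\{10se_0+e_l\ \Big|\ l\in\bigcup_j I_{sj}\Big\}.$$

Its points are uniformly separated, so it is closed and discrete.

*Step 3: an expansion of the distances.* For $c\in H$ put $\rho(c):=\|c+e_\infty\|$ and $\pi(c):=(c_0,1+|c|^2)$. For $l\in I_{sj}$ we claim that

$$\|c+e_l\|^2=\rho(c)^2+\varepsilon_{sj}h_{sj}(\pi(c))+O(|c_l|),\tag{5.2}$$

with a constant depending only on $|c|$.

If $c_l=0$, the vectors $c+e_l$ and $c+e_\infty$ have the same length and the same coordinates outside $\{l,\infty\}$. Only the term with index $l$ differs in the definition of the norm, and (5.2) holds with no error. In general, replacing $c$ by $c-c_le_l$ changes each of the three terms by $O(|c_l|)$.

*Step 4: the instances $\mu^s$ are unsolvable.* By (5.2), the values of $D$ on $\Omega^s$ are the left sides of (5.1). They exceed $V_s$ and tend to $V_s\le\sqrt2$ as $j\to\infty$. On the other layers $D\ge9(1-\varepsilon)>V_s$. So the infimum is not attained.

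*Step 5: all other instances are solvable.* Let $\mu=\sum v_i\delta_{a_i}$ differ from every $\mu^s$. A sublevel set of $D$ meets only finitely many layers, so it suffices to show that $D$ attains its minimum on each $\Omega^s$.

Fix $s$ and put $c^i:=10se_0-a_i$. By (5.2), as $l\to\infty$ within this layer,

$$D(10se_0+e_l)\to D_\infty:=\sum_i v_i\rho(c^i).$$

It remains to find one value below $D_\infty$.

Consider $\nu:=\sum_i v_i\rho(c^i)^{-1}\delta_{\pi(c^i)}$. Suppose it is a multiple of $\nu^s$. Then each $\pi(c^i)$ equals some $\pi_r^s$, which forces $c^i=\xi_r^se_0$ and $\rho(c^i)=\rho_r^s$. Hence $\mu$ is a multiple of $\mu^s$, and so $\mu=\mu^s$, a contradiction.

By Lemma 2.2 there is thus a function $h$ with $\nu(h)<0$ and $h=h_{sj}$ for infinitely many $j$. For each such $j$, the size of $I_{sj}$ allows us to pick $l\in I_{sj}$ with

$$\sum_i(c_l^i)^2\le\varepsilon_{sj}^4\sum_i|c^i|^2.$$

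Taking square roots in (5.2), we obtain

$$D(10se_0+e_l)=D_\infty+\tfrac12\varepsilon_{sj}\,\nu(h)+O(\varepsilon_{sj}^2).$$

This is less than $D_\infty$ for large $j$. $\triangle$

**Corollary 5.2 (nearly Hilbert spaces).** *Every divisor-closed set $N$ equals $\mathcal N(X,\Omega)$ for a closed discrete set $\Omega$ in a uniformly convex and uniformly smooth renorming $X$ of $\ell_2$, with a norm arbitrarily close to the usual one. If only pairwise distinct point targets are admitted, then every subset of $\mathbb N$ occurs in this way.*

**Proof.** Apply Theorem 5.1 to the vectors $\mathrm{eq}_m$ with $m\notin N$. The corresponding measure comes from an unweighted $n$-tuple exactly when $m$ divides $n$, and from $n$ distinct points exactly when $m=n$. Proposition 2.1(i) passes to compact targets in the first assertion. For $N=\mathbb N$, take a singleton $\Omega$. $\triangle$

**Remark 5.3 (scope and remaining questions).**

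**(i)** Compact targets cannot be replaced by bounded closed convex ones in Theorem 4.3(ii). By James's theorem [8], a nonreflexive space has a norm-one functional $f$ that does not attain its norm. The closed unit ball $\mathbb B$ and the set $2\mathbb B\cap\{f=1\}$ are then disjoint and at distance zero. Repeating these two targets gives an unsolvable instance for every $n\ge2$.

**(ii)** We do not determine which nonreflexive spaces admit norms as in Corollary 4.4(ii). Nor do we determine which sets $\mathcal N(\ell_p,\Omega)$ occur for the usual norm when $1<p<\infty$ and $p\ne2$. Proposition 3.2 shows that $\emptyset$ and $\mathbb N$ are not the only ones.
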